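# The Minimax Efficiency Loss of Day-Ahead Default Bids under Linear Supply Function Bidding and Small Cost Estimation Errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** System-level market power mitigation (MPM) replaces generators' offers with default bids computed from cost estimates. Bansal, Chen, You and Mallada showed that day-ahead MPM is efficient despite estimation errors when participants take prices as given. We determine how much of this survives when generators are strategic and unequal. We use their model of quadratic costs, inelastic demand and linear real-time supply functions, with nonnegative slopes, pure strategies, and day-ahead volume between zero and total demand. Let $\sigma$ bound the generators' market shares and let $\delta$ bound the relative overestimation of costs. As $\delta\to0$, the smallest worst-case efficiency loss over all nonnegative, nondecreasing day-ahead default bids is of order $\min\{\sigma^2\delta^{2/3},\delta^2\}$. It is asymptotic to $\sigma^2\delta^{2/3}/3$ when $\sigma\ll\delta^{2/3}$ and to $\delta^2/4$ when $\sigma\gg\delta^{2/3}$. The lower bound holds however the loads behave. For a fixed number of loads and $\sigma\to0$, we also find the sharp worst-case loss of the original linear default bids. For every $\delta>0$, it exceeds the worst-case loss with no day-ahead trade.

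## I. Introduction

Wholesale electricity is usually settled twice, in a day-ahead market and then in a real-time market. An operator concerned about market power can replace the offers in one stage with default bids built from its own cost estimates. Generators remain free to bid in the other stage, and loads remain free to move purchases between the two.

Bansal, Chen, You and Mallada [1] analyze this situation and favor mitigation in the day-ahead stage. Under their policy, the competitive equilibrium minimizes social cost for any estimation errors, because real-time trade repairs the day-ahead schedule. The symmetric Nash equilibrium of identical generators with identical errors is efficient too. Unequal strategic generators are examined only numerically.

This leaves open whether some choice of default bids keeps the guarantee for strategic generators. We show that none does, and we find how close the best one comes. The operator faces a conflict. A large real-time market gives large generators room to withhold. A small one turns small estimation errors into large differences in real-time market share.

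Our contributions, all within the model of Section II, are as follows.

1. **A lower bound for every policy.** As $\delta\to0$, every day-ahead default-bid policy has worst-case relative cost increase at least $(1-o(1))\Psi$, where
$$\Psi(\sigma,\delta):=\frac{\sigma^2\delta^2}{3\delta^{4/3}+4\sigma\delta^{2/3}+4\sigma^2}.$$
This holds even if the loads know the true costs and try to help the operator.

2. **Matching policies.** Default bids with at most two blocks attain this bound asymptotically when $\sigma/\delta^{2/3}$ tends to $0$ or $\infty$. In between, they are within a factor $3.16+o(1)$. An equilibrium exists for any number and sizes of loads.

3. **The limits of linear default bids.** For a fixed number $L$ of loads and $\sigma\to0$, the policy of [1] has worst-case loss asymptotic to $\frac{\sigma^2}{4}\big(1+\frac{L\delta}{1+\delta}\big)$. With no day-ahead trade the value is $\sigma^2/4$. An operator that knows all costs and inflates them optimally can reach $\sigma^2/(4(L+1))$, and no less.

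*Related work:* The closest work is [1]. Its sequel [2] treats unequal generators under intercept bidding and exact estimates, and notes that the day-ahead MPM equilibrium can be inefficient. That counterfactual analysis is continued in [3], and strategic loads are studied in [4]. Li, Chen and Dahleh [5] characterize the equilibrium and bound the inefficiency of linear supply function bidding in a single stage. Our Lemma 1 is their characterization with day-ahead positions added. Efficiency bounds for other single-stage bid formats appear in [6]–[8].

It is classical that a supplier's markup depends on its uncontracted output [9], [10]. De Frutos and Fabra [11] argue, in a different auction model, that forward obligations should be allocated to make firms effectively more symmetric. Our upper bounds use that idea. To our knowledge, no earlier work gives a lower bound over all default-bid policies, or the optimal dependence on the estimation error.

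*Paper Organization:* Section II gives the model, Section III states the results, and Section IV compares the policies. Sections V and VI contain discussions and conclusions. Proofs are in the appendices.

*Notation:* We write $a_+=\max\{a,0\}$. Inequalities between vectors are coordinatewise.

## II. Market Model

### A. Social Planner Problem

There are $G\ge3$ generators and $L\ge1$ loads. Generator $j$ has cost $c_jg_j^2/2$ with $c_j>0$. Load $l$ has inelastic demand $d_l>0$, and we choose units so that $\sum_l d_l=1$. The competitive price and the cost-minimizing dispatch are
$$\lambda^*=\Big(\sum_k c_k^{-1}\Big)^{-1},\qquad w_j=\lambda^*/c_j .$$
We call $w_j$ the market share of generator $j$. For a vector $z$, $\operatorname{Var}(z)$ is its variance under the probability weights $w$.

Write a dispatch that meets demand as $g_j=w_j(1-v_j)$, so that $\sum_jw_jv_j=0$. Its *efficiency loss* is
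$$\mathcal E:=\frac{\sum_jc_jg_j^2}{\sum_jc_jw_j^2}-1=\sum_jw_jv_j^2. \tag{1}$$

### B. Two-Stage Market Mechanism

*1) Cost Estimates:* The operator observes $\hat c_j=c_j+\epsilon_j=(1+\delta_j)c_j$. Let $\mathcal M(\sigma,\delta)$ be the set of markets with $w_j\le\sigma$ and $0\le\delta_j\le\delta$ for all $j$. Define $\hat\lambda,\hat w$ from $\hat c$ as $\lambda^*,w$ are defined from $c$. With $\bar\delta=\sum_j\hat w_j\delta_j$ and $A=1+\bar\delta$,
$$w_j=\frac{(1+\delta_j)\hat w_j}{A},\qquad \lambda^*=\frac{\hat\lambda}{A}. \tag{2}$$

*2) Day-Ahead Market:* Load $l$ bids a quantity $x_l\in\mathbb R$. The bids are admissible if $X=\sum_lx_l\in[0,1]$.

**Definition 1.** A *default-bid policy* assigns to each vector of estimates a price function $p(X)$ and a day-ahead dispatch $f(X)\ge0$. The dispatch is nondecreasing in $X$ and satisfies $\sum_jf_j(X)=X$. The policy may also depend on $\sigma$, $\delta$ and the demands $d_l$.

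This covers all nonnegative, nondecreasing default supply curves cleared at a uniform price with pro-rata ties. The policy of [1] is the linear case
$$f_j=\frac{p}{c_j+\epsilon_j},\qquad \epsilon_j\ge0. \tag{3}$$

*3) Real-Time Market:* Load $l$ buys the remainder $y_l=d_l-x_l$, so the real-time volume is $r=1-X$. Generator $j$ bids a slope $\theta_j\ge0$. The price is $\lambda=r/\sum_k\theta_k$, and the total output of $j$ is $g_j=f_j+\theta_j\lambda$. Degenerate cases follow Rules 1 and 2 of [1]. If $r=0$, no generator trades and $\lambda=p$. If $r>0$ and all slopes vanish, $\lambda=0$.

### C. Participant Behavior

Participants know the true costs and anticipate prices. Generator $j$ maximizes $pf_j+\lambda(g_j-f_j)-c_jg_j^2/2$. Load $l$ minimizes $px_l+\lambda y_l$.

### D. Market Equilibrium

**Definition 2.** In an *equilibrium*, generators play a pure Nash equilibrium of the real-time market after every admissible day-ahead outcome. Anticipating this, no load can lower its payment by an admissible change of its own bid.

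This is the Stackelberg–Nash concept of [1]. Fix the loads. The *minimax loss* $\mathcal E^*(\sigma,\delta)$ is the infimum over policies of the supremum of $\mathcal E$ over markets in $\mathcal M(\sigma,\delta)$ and their equilibria. Only policies with an equilibrium in every such market count.

## III. Understanding the Limits of an MPM Policy

### A. Real-Time Subgame

For $r>0$, let $s_j=(g_j-f_j)/r$ be the real-time share of generator $j$, and call $j$ *active* if $s_j>0$. Put $\phi(s)=(1-2s)/(1-s)$.

**Lemma 1.** *For $r>0$, the real-time market has a unique pure Nash equilibrium. Its price $\lambda>0$ and shares $s_j\in[0,1/2)$ depend continuously on $f$. They are determined by $\sum_js_j=1$ and*
$$c_jg_j\ge\lambda\phi(s_j),\quad\text{with equality if }s_j>0. \tag{4}$$

The loss is governed by the *uncommitted outputs* $z_j:=w_j-f_j$, which sum to $r$.

**Lemma 2.** *Let $r>0$ and $\max_jw_j\le\sigma$.*

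*(a) $\mathcal E\ge\operatorname{Var}(z)/(r+\sigma)^2$.*

*(b) If $z\ge0$, then $\lambda>\lambda^*$. If also $\max_jz_j/r\le\bar s<1/3$, then all $s_j\le\bar s$ and*
$$\mathcal E\le\frac{\operatorname{Var}(z)}{r^2(1-3\bar s)^2}.$$

*(c) If $\sigma<1/2$, then $\lambda\le\lambda^*/(1-2\sigma)$.*

*(d) Let $0\le f'\le f$ have real-time volume $r'>r$ and price $\lambda'$. Then $\lambda'\le\lambda r'/r$. If $f$ satisfies both hypotheses of (b), then also*
$$r'(\lambda-\lambda')\le\frac{\bar s}{1-3\bar s}\,\lambda\,(r'-r).$$

Both lemmas are proved in Appendix A. Parts (a) and (b) say that the operator should make the uncommitted outputs large in total and nearly equal.

### B. A Lower Bound for Every Policy

**Theorem 1.** *There is a function $\omega(\delta)$, tending to $0$ as $\delta\to0$, with the following property. For every $\sigma\in(0,1]$ and all sufficiently small $\delta>0$, uniformly in $\sigma$, there is a finite family of markets in $\mathcal M(\sigma,\delta)$ with identical estimates. Under any default-bid policy, at least a fraction $1-\omega(\delta)$ of these markets satisfy*
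$$\mathcal E\ge(1-\omega(\delta))\,\Psi(\sigma,\delta)\qquad\text{for every }X\in[0,1].$$

The proof is in Appendix B. The bound holds for all $X$ at once, so it needs no assumption on how loads bid. The family does not depend on the policy, so averaging extends the bound to the expected loss of randomized policies.

The exponent has a short explanation. The markets consist of large generators of share about $\sigma$ and a fringe of tiny generators of total share $\eta$. Suppose $\sigma\ll\eta$.

- If $r$ is of order $\eta$, errors of size $\sigma\delta$ in the commitments change real-time shares by about $\sigma\delta/\eta$. This costs about $\sigma^2\delta^2/\eta^2$.
- If $r\gg\eta$, the large generators serve most of the real-time market and mark up by about $\sigma$. The fringe does not mark up and overproduces. This costs about $\sigma^2\eta$.

The two costs balance when $\eta$ is of order $\delta^{2/3}$. Informed loads could in principle signal the true costs through $X$. The proof shows that the monotone path $f(X)$ is too short to track most error patterns.

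### C. Block Default Bids

Let $\hat\sigma=\max_j\hat w_j$ and $t=\hat\sigma\delta^{2/3}$. We consider two policies.

- **One block.** Generator $j$ offers the quantity $\hat w_j$ at price $\hat\lambda/(1+\delta)$.
- **Two blocks.** Generator $j$ offers $(\hat w_j-t)_+$ at price $p_0=(1-4\hat\sigma)\hat\lambda/(1+\delta)$, and a further $\min\{\hat w_j,t\}$ at price $3\hat\lambda$.

Blocks at the same price are accepted pro rata. The day-ahead price is the lowest offer price at which supply covers $X$.

**Theorem 2.** *Let $0<\delta\le1/3$ and $0\le\delta_j\le\delta$. Let the number and sizes of the loads be arbitrary.*

*(a) The one-block policy has an equilibrium, and every equilibrium has $\mathcal E\le\delta^2/4$.*

*(b) If $\hat\sigma\le1/12$, the two-block policy has an equilibrium, and every equilibrium has*
$$\mathcal E\le\frac{1+\delta}{(1-\delta^{2/3})^2(1-6\hat\sigma)^2}\cdot\frac{\hat\sigma^2\delta^{2/3}}{3}.$$

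*In both cases every generator earns a nonnegative profit, and the loads pay $(1+O(\hat\sigma+\delta))\lambda^*$ in total.*

Appendix C contains the proof. Under the two-block policy the loads buy exactly the cheap blocks. Every generator of estimated size at least $t$ then enters real time with the same estimated uncommitted output.

**Corollary 1.** *As $\delta\to0$, uniformly in $\sigma\in(0,1]$ and in the loads,*
$$(1-o(1))\,\Psi(\sigma,\delta)\le\mathcal E^*(\sigma,\delta)\le(1+o(1))\min\Big\{\frac{\sigma^2\delta^{2/3}}3,\frac{\delta^2}4\Big\}.$$
*The two sides differ by a factor of at most $2+2/\sqrt3+o(1)$. They are asymptotically equal if $\sigma/\delta^{2/3}$ tends to $0$ or $\infty$.*

To see this, put $\zeta=\sigma/\delta^{2/3}$ and note that $\hat\sigma\le(1+\delta)\sigma$ by (2). Use two blocks if $\zeta\le\sqrt3/2$, and one block otherwise. The ratio of the leading terms is $(3+4\zeta+4\zeta^2)/\max\{3,4\zeta^2\}$, which is largest at $\zeta=\sqrt3/2$.

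### D. Linear Default Bids

We return to the bids (3). Part (b) below treats $\epsilon_j$ as an error, as in [1]. Part (c) treats it as a design variable.

**Theorem 3.** *Fix $L\ge1$ and $\delta\ge0$. Consider markets with $\max_jw_j\le\sigma$ and default bids (3). The terms $o(1)$ refer to $\sigma\to0$.*

*(a) If the loads have equal size and $\sigma\le1/(50L^3)$, an equilibrium exists for all $\epsilon_j\ge0$.*

*(b) If $\epsilon_j\le\delta c_j$ for all $j$, every equilibrium satisfies*
$$\mathcal E\le(1+o(1))\,\frac{\sigma^2}4\Big(1+\frac{L\delta}{1+\delta}\Big).$$
*There are markets in which every equilibrium attains this bound asymptotically. In those markets, the loss is $\big(1+\frac{L\delta}{2(1+\delta)}\big)^2+o(1)$ times the loss with no day-ahead trade.*

*(c) There are markets in which, for all choices of $\epsilon_j\ge0$, every equilibrium satisfies $\mathcal E\ge(1-o(1))\frac{\sigma^2}{4(L+1)}$. Conversely, in every market an operator that knows the costs can choose $\epsilon_j\ge0$ so that every equilibrium satisfies $\mathcal E\le(1+o(1))\frac{\sigma^2}{4(L+1)}$.*

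The proof is in Appendix D. Loads hold the day-ahead price near $\frac{L}{L+1}\lambda^*$, as in the symmetric equilibrium of [1]. A correctly estimated generator therefore keeps only a fraction $1/(L+1)$ of its output for real time, while an overestimated one keeps more. If the overestimated generators are the large ones, mitigation makes the real-time market more concentrated. More loads strengthen this effect.

## IV. Equilibrium Analysis

Table I collects the leading terms. Its first row follows from Lemma 2 with $f=0$, which gives $\mathcal E=(1+O(\sigma))\operatorname{Var}(w)$. This variance is at most $\sigma^2/4$, and it approaches that value when half of the market has share near $\sigma$ and the rest is tiny.

**Table I. Worst-case efficiency loss**

| Policy | Leading term | Regime |
|---|---|---|
| No day-ahead trade | $\sigma^2/4$ | $\sigma\to0$ |
| Day-ahead policy of [1] | $\frac{\sigma^2}4\big(1+\frac{L\delta}{1+\delta}\big)$ | $\sigma\to0$, fixed $L,\delta$ |
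| Best bids of form (3), known costs | $\frac{\sigma^2}{4(L+1)}$ | $\sigma\to0$, fixed $L$ |
| Best default-bid policy | $\sigma^2\delta^{2/3}/3$ | $\delta\to0$, $\sigma\ll\delta^{2/3}$ |
| Best default-bid policy | $\delta^2/4$ | $\delta\to0$, $\sigma\gg\delta^{2/3}$ |

For example, take errors of up to 10% and $L=22$. As $\sigma\to0$, the policy of [1] triples the worst-case loss of the first row. In the markets of Theorem 3(b), it quadruples the loss.

The real-time MPM policy of [1] always dispatches $g=\hat w$. This is also the outcome of the one-block policy. Hence, when $\delta\to0$ and $\sigma\gg\delta^{2/3}$, no day-ahead default bids improve on that dispatch in the worst case, to leading order.

## V. Discussions

### A. Limitations of the study

Like [1], we omit capacity limits, networks and demand uncertainty. The lower bound covers policies that replace all day-ahead offers and leave the real-time auction unchanged. It does not cover selective mitigation, other bid formats, or mixed real-time strategies. The benchmark of no day-ahead trade is a single-stage market, which differs from the unmitigated two-stage market. The sharp constants are asymptotic, and we have not found the exact constant when $\sigma$ is comparable to $\delta^{2/3}$.

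### B. Implications for policymakers

In this model, overestimating costs can harm efficiency, because it leaves the overestimated generators a larger part of a thin real-time market. Exempting a common quantity from each generator's cheap default offer gives a better worst-case guarantee when errors are small. Better estimates help slowly: for $\sigma\ll\delta^{2/3}$, halving the minimax loss takes estimates eight times as accurate.

## VI. Conclusions

With unequal strategic generators and uncertain costs, no day-ahead default bids guarantee an efficient dispatch in this model. For small errors, the best worst-case loss is of order $\min\{\sigma^2\delta^{2/3},\delta^2\}$, and bids with at most two blocks attain that order. For a fixed number of loads and $\sigma\to0$, linear default bids at or above cost retain a worst-case loss of order $\sigma^2$, even when costs are known.

## Appendix A. Proofs of Lemmas 1 and 2

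*Proof of Lemma 1.* Let $\Theta_j=\sum_{k\ne j}\theta_k$. If $\Theta_j=0$, the profit of $j$ is unbounded as $\theta_j\downarrow0$. So every $\Theta_j$ is positive in equilibrium.

Choosing $\theta_j$ then amounts to choosing $s\in[0,1)$, with price $\lambda=r(1-s)/\Theta_j$. Up to a constant, the profit is
$$\frac{r^2s(1-s)}{\Theta_j}-\frac{c_j}{2}(f_j+rs)^2 .$$
This is strictly concave in $s$. Its derivative is $r(\lambda\phi(s)-c_jg_j)$, which is negative for $s\ge1/2$. Thus (4) characterizes best responses.

For fixed $\lambda>0$, the function $c_j(f_j+rs)-\lambda\phi(s)$ increases strictly in $s$ and is positive at $1/2$. So (4) has exactly one solution $s_j(\lambda)\in[0,1/2)$. It is continuous in $(\lambda,f)$, nondecreasing in $\lambda$, and strictly increasing where positive. Its limits as $\lambda\to0$ and $\lambda\to\infty$ are $0$ and $1/2$.

Since $G\ge3$, exactly one $\lambda$ gives $\sum_js_j=1$, and it is continuous in $f$. At least three shares are then positive, and the slopes $\theta_j=rs_j/\lambda$ form the equilibrium. ∎

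*Proof of Lemma 2.* Put $\Lambda=\lambda/\lambda^*$. Let $S(a)=(1-a)/(2-a)$ on $[0,1]$, and $S(a)=0$ for $a\ge1$. Since $c_jg_j=\lambda^*(1-v_j)$, condition (4) reads $s_j=S((1-v_j)/\Lambda)$. Define $s^0=S(1/\Lambda)$. We claim that
$$|s_j-s^0|\le|v_j|. \tag{5}$$
If $\Lambda\ge1$, this holds because $S$ is 1-Lipschitz. If $\Lambda<1$, then $s^0=0$ and $s_j\le(1-(1-v_j)/\Lambda)_+\le|v_j|$.

From $g_j=f_j+rs_j$ we get $z_j=w_jv_j+rs_j$. Hence
$$|z_j-rs^0|\le(r+\sigma)|v_j|. \tag{6}$$
Inequality (6) also holds for $r=0$, with $s^0:=0$.

(a) By (1) and (6), $\operatorname{Var}(z)\le\sum_jw_j(z_j-rs^0)^2\le(r+\sigma)^2\mathcal E$.

(b) Active generators have $g_j<\Lambda w_j$, and inactive ones have $g_j=f_j\le w_j$. Outputs sum to one, so $\Lambda>1$. An inactive generator would then violate (4), so all are active.

Therefore $1-v_j=\Lambda\phi(s_j)$ and $1=\Lambda\phi(s^0)$. Subtracting and using $\phi(s)=2-1/(1-s)$ gives
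$$s_j-s^0=(1-s_j)(1-2s^0)\,v_j .$$
A generator with the largest share has the largest $v_j$, which is nonnegative. For that generator, $s^0\le s_j\le z_j/r\le\bar s$. Using $\sum_jw_jv_j=0$,
$$\sum_jw_jv_jz_j=\sum_jw_jv_j^2\big[w_j+r(1-s_j)(1-2s^0)\big]\ge r(1-3\bar s)\,\mathcal E .$$
The left side is a covariance, so it is at most $\sqrt{\mathcal E\operatorname{Var}(z)}$. This proves the bound.

(c) Since $\phi(s)\ge1-2s$, (4) gives $1=\sum_jg_j\ge\Lambda\sum_jw_j(1-2s_j)\ge\Lambda(1-2\sigma)$.

(d) Primes denote the equilibrium at $f'$. Shares sum to one, so some $j$ that is active at $f$ has $s_j'\le s_j$. By (4),
$$\frac{\lambda'}\lambda\le\frac{g_j'}{g_j}\le\frac{f_j+r's_j}{f_j+rs_j}\le\frac{r'}r .$$

For the second bound, choose $j$ active at $f'$ with $g_j'\ge g_j$. If $g'=g$, any active $j$ works. Otherwise take $j$ with $g_j'>g_j$, which is active because $g_j\ge f_j'$. Then $r's_j'\ge rs_j$. With $\rho=r/r'$, condition (4) gives
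$$\frac{\lambda'}\lambda\ge\frac{\phi(s_j)}{\phi(\rho s_j)}=1-\frac{(1-\rho)s_j}{(1-s_j)(1-2\rho s_j)}\ge1-(1-\rho)\frac{\bar s}{1-3\bar s}.\qquad∎$$

## Appendix B. Proof of Theorem 1

We have $\Psi\le\delta^2/4$ and $\Psi(\sqrt\delta,\delta)=(1-o(1))\delta^2/4$. Since $\mathcal M(\sigma,\delta)$ grows with $\sigma$, we may assume $\sigma\le\sqrt\delta$. Every $o(1)$ below refers to $\delta\to0$ and is uniform in $\sigma$, the policy and $X$.

*Step 1: The markets.* Put
$$u=\delta^{2/3},\quad\eta=\frac u2,\quad K=\Big\lceil\frac{1+\delta}{2\sigma}\Big\rceil,\quad q=\frac{1-\eta}{2K},\quad N=\Big\lceil\frac1{\sigma\delta}\Big\rceil .$$
Both $q$ and $1/(2K)$ equal $(1-o(1))\sigma$.

Take $\hat c_j=1/\hat w_j$. The set $\mathcal G_1=\{1,\dots,2K\}$ consists of large generators with $\hat w_j=q$. The set $\mathcal G_0$ consists of $N$ small generators with $\hat w_j=\eta/N$ and $\delta_j=0$.

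The markets are indexed by $\xi\in\{\pm1\}^K$. We set $(\delta_{2i-1},\delta_{2i})=(\delta,0)$ if $\xi_i=1$, and $(0,\delta)$ otherwise. In each market $A=1+\delta(1-\eta)/2$, all shares are at most $\sigma$, and
$$w_{2i-1}-w_{2i}=\xi_i\,\delta q/A .$$
Let $\mathcal E_1$ and $\mathcal E_0$ be the parts of the sum (1) over $\mathcal G_1$ and $\mathcal G_0$.

*Step 2: The policy cannot track most error patterns.* The estimates do not depend on $\xi$, so neither does the function $f$. Define $Y(X)\in[-1,1]^K$ by truncating each number
$$\frac{A}{\delta q}\big(f_{2i-1}(X)-f_{2i}(X)\big)$$
to $[-1,1]$. Monotonicity gives $\|f(X)-f(X')\|_1=|X-X'|$. For small $\delta$ we have $A/q\le3K$, so
$$\|Y(X)-Y(X')\|_1\le\frac{3K}\delta|X-X'| .$$

Let $\gamma=\delta^{1/8}$, and take the multiples of $\gamma\delta/3$ in $[0,1]$ as a grid. Draw $\xi$ uniformly. At each grid point, Hoeffding's inequality [12] gives $\Pr[\langle\xi,Y\rangle>\gamma K]\le e^{-\gamma^2K/2}$. Since $K\ge1/(2\sqrt\delta)$, the probability that this happens at some grid point is at most
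$$\big(3\delta^{-9/8}+1\big)\exp\big(-\delta^{-1/4}/4\big)=o(1).$$

Fix any $\xi$ outside this event. Every $Y(X)$ is within $\gamma K$ in $\ell_1$ of its value at a grid point. So for all $X$ we have $\langle\xi,Y(X)\rangle\le2\gamma K$, and hence $\|\xi-Y(X)\|_2^2\ge(1-4\gamma)K$. Truncation does not increase the distance to $\xi$. Therefore
$$\sum_{i=1}^K(z_{2i-1}-z_{2i})^2\ge(1-4\gamma)K\Big(\frac{\delta q}A\Big)^2\quad\text{for all }X. \tag{7}$$

*Step 3: Loss among the large generators.* Fix $X$. Put $\tau=\min\{1,\eta/r\}$, with $\tau=1$ if $r=0$. By (6),
$$v_{2i-1}^2+v_{2i}^2\ge\frac{(z_{2i-1}-z_{2i})^2}{2(r+\sigma)^2}.$$
Now use (7), $w_j\ge q/A$, $Kq=(1-\eta)/2$ and $r+\sigma\le(\eta+\sigma)/\tau$. This gives
$$\mathcal E_1\ge\frac{(1-4\gamma)(1-\eta)q^2\delta^2}{4A^3(r+\sigma)^2}\ge(1-o(1))\frac{\sigma^2\delta^2\tau^2}{4(\eta+\sigma)^2}. \tag{8}$$

*Step 4: Loss among the small generators.* We may assume $\mathcal E\le\sigma^2u$, since $\Psi\le\sigma^2u/3$. Suppose first that $r>\eta$.

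By the Cauchy–Schwarz inequality, the small generators produce at most $\eta+\sqrt{\eta\mathcal E}\le\eta(1+2\sigma)$ in total. Since $f\ge0$, their real-time shares sum to at most $\tau+2\sigma$. For small $\delta$,
$$\sum_{\mathcal G_1}|v_j|\le\frac Aq\sum_jw_j|v_j|\le\frac Aq\sqrt{\mathcal E}\le2\sqrt u .$$
Summing (5) over $\mathcal G_1$ therefore gives
$$2Ks^0\ge1-\tau-2\sigma-2\sqrt u .$$

Summing (5) over $\mathcal G_0$ gives $\sum_{\mathcal G_0}|v_j|\ge Ns^0-1$. Put $\nu=2\sigma+2\sqrt u+2K/N$, which is $o(1)$. By the Cauchy–Schwarz inequality again,
$$\mathcal E_0\ge\frac\eta A\Big(s^0-\frac1N\Big)_+^2\ge(1-o(1))\,\sigma^2\eta\,(1-\nu-\tau)_+^2. \tag{9}$$
If $r\le\eta$, then $\tau=1$ and the final bound in (9) is trivial.

*Step 5: Adding the losses.* For $a,b>0$, the minimum of $a(1-\nu-\tau)_+^2+b\tau^2$ over $\tau\ge0$ is $(1-\nu)^2/(a^{-1}+b^{-1})$. So (8) and (9) give
$$\mathcal E\ge\frac{(1-o(1))\,\sigma^2}{1/\eta+4(\eta+\sigma)^2/\delta^2}=(1-o(1))\frac{\sigma^2\delta^2}{2u^2+(u+2\sigma)^2}=(1-o(1))\Psi .\qquad∎$$

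## Appendix C. Proof of Theorem 2

We begin with an identity that holds under any policy. Suppose load $l$ changes its day-ahead bid by $\Delta$, and the prices become $p',\lambda'$. Its payment changes by
$$(p'-p)x_l+\Delta(p'-\lambda')+(\lambda'-\lambda)y_l. \tag{10}$$
The new prices do not depend on which load moves. Summing over $l$ shows that, in equilibrium, every admissible $\Delta$ satisfies
$$(p'-p)X+L\Delta(p'-\lambda')+r(\lambda'-\lambda)\ge0. \tag{11}$$

In this appendix, choose the unit of money so that $\hat\lambda=1$. Put $e_j=w_j-\hat w_j=\hat w_j(\delta_j-\bar\delta)/A$. Since $\delta_j\in[0,\delta]$,
$$|e_j|\le\delta\hat w_j,\qquad\sum_j\hat w_j(\delta_j-\bar\delta)^2\le\delta^2/4. \tag{12}$$

*(a) One block.* Here $p=1/(1+\delta)$ and $f=X\hat w$. If $r>0$, then $\lambda>p$. Otherwise active generators would have $g_j<p/c_j\le\hat w_j$, inactive ones would have $g_j=X\hat w_j$, and demand would not be met.

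Load $l$ pays $pd_l+(\lambda-p)y_l$. If $r>0$, some load has $y_l>0$. That load lowers its payment to $pd_l$ by raising its bid by $r$. So every equilibrium has $r=0$.

The profile $x_l=d_l$ is an equilibrium, because any admissible deviation gives $y_l=r>0$. At $r=0$ we have $g=\hat w$, and (12) gives
$$\mathcal E=\sum_j\frac{e_j^2}{w_j}=\sum_j\frac{\hat w_j(\delta_j-\bar\delta)^2}{A(1+\delta_j)}\le\frac{\delta^2}4 .$$

*(b) Two blocks.* Let $u=\delta^{2/3}$, so $t=u\hat\sigma$. Put $R=\sum_j\min\{\hat w_j,t\}$. The cheap blocks have total size $\bar X=1-R$.

*Step 1: The loss at $X=\bar X$.* Here $z_j=\min\{\hat w_j,t\}+e_j$. Since $\min\{\hat w_j,t\}\ge u\hat w_j\ge|e_j|$, we have $0\le z_j\le2t$ and $R\ge u$. So Lemma 2(b) applies with $\bar s=2\hat\sigma$.

Let $F$ be the sum of those $\hat w_j$ that are less than $t$. For those generators $|z_j-t|\le t$, and for the others $z_j-t=e_j$. Using $w_j\le(1+\delta)\hat w_j$, (12) and $\delta^2=u^3$,
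$$\operatorname{Var}(z)\le\sum_jw_j(z_j-t)^2\le(1+\delta)\,\hat\sigma^2u^2\Big(F+\frac u4\Big).$$
Also $R\ge F+u(1-F)\ge(1-u)(F+u)$. The stated bound follows from Lemma 2(b) and
$$(F+u)^2-3u\Big(F+\frac u4\Big)=\Big(F-\frac u2\Big)^2\ge0 .$$

*Step 2: Price bounds.* All true shares are at most $(1+\delta)\hat\sigma\le1/9$. So Lemma 2(c) gives $\lambda<3/2$ whenever $r>0$. Let $\lambda_0$ be the real-time price at $\bar X$. Lemma 2(b) gives $\lambda_0>1/(1+\delta)$. Together with Lemma 2(d) and $\hat\sigma\le1/12$, this yields
$$(1-4\hat\sigma)\lambda_0>p_0,\qquad r(\lambda_0-\lambda)\le4\hat\sigma\lambda_0(r-R)\quad\text{for }r\ge R. \tag{13}$$

*Step 3: Every equilibrium has $X=\bar X$.* If $X<\bar X$, take $\Delta=\bar X-X$. By (13), the left side of (11) is at most $\Delta[L(p_0-\lambda_0)+4\hat\sigma\lambda_0]$, which is negative.

If $X>\bar X$, take $\Delta<0$ with $X+\Delta>\bar X$, so that $p=p'=3$. Lemma 2(d) gives $r(\lambda'-\lambda)<\frac32|\Delta|$, and this is trivial for $r=0$. The left side of (11) is then less than $-\frac32L|\Delta|+\frac32|\Delta|\le0$. Both cases contradict (11).

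*Step 4: The profile $x_l=\bar Xd_l$ is an equilibrium.* Here $y_l=Rd_l\in[0,R]$.

Suppose load $l$ lowers its bid by $h>0$. Its real-time purchase becomes $y_l+h\le R+h$. By (13), its payment changes by
$$h(\lambda_0-p_0)+(\lambda'-\lambda_0)(y_l+h)\ge h\big[(1-4\hat\sigma)\lambda_0-p_0\big]>0 .$$

Suppose it raises its bid by $h\in(0,R)$. Lemma 2(d) gives $\lambda'\ge\lambda_0(1-h/R)$. By (10), the payment changes by at least $h(3-\lambda'-\lambda_0)>0$. If $h=R$, the load pays $3d_l$, which is also more than before.

*Profits and payments.* Under either policy, in equilibrium $p\ge1/2$ and $c_jf_j\le c_j\hat w_j\le1$. So day-ahead revenue covers the cost of $f_j$, and the bid $\theta_j=0$ secures a nonnegative profit. The total payment is $1/(1+\delta)$ in (a), and lies between $p_0$ and $\lambda_0$ in (b). The last claim follows from (2) and Lemma 2(c). ∎

## Appendix D. Proof of Theorem 3

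Now choose the unit of money so that $\lambda^*=1$, and assume $\sigma\le1/(50L^3)$. Put $b_j=(c_j+\epsilon_j)^{-1}\in(0,w_j]$ and $B=\sum_jb_j\le1$. Then $f_j=b_jp$ and $p=X/B$. For $r>0$, Lemma 2 gives
$$\lambda\le1+3\sigma,\qquad\text{and}\qquad\lambda>1\ \text{ if }p\le1. \tag{14}$$

*Step 1: The day-ahead price.* We show that every equilibrium satisfies
$$B\Big(p-\frac L{L+1}\Big)^2\le12\sigma. \tag{15}$$
The first term of (11) is now $\Delta p$.

First, $p\le1+3\sigma$. This is clear if $X=0$. Otherwise take a small $\Delta<0$. Lemma 2(d) gives $r(\lambda'-\lambda)\le(1+3\sigma)|\Delta|$, trivially so if $r=0$. Then (11) yields $p+Lp'\le(L+1)(1+3\sigma)$. Let $\Delta\to0$.

Second, $r(1-\lambda)\le3\sigma$. We may assume $r>0$ and $\lambda<1$. Active generators have $rs_j\le g_j\le\lambda w_j$, so $w_j-g_j\ge(1-\lambda)rs_j$. Inactive generators have $w_j-g_j=w_j-b_jp\ge-3\sigma w_j$. These differences sum to zero, which proves the claim.

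Finally, put $D=(L+1)p-L$ and $\Delta=-BD/(2L)$. Then
$$p'=\frac{(L-1)p+L}{2L}\in(0,1).$$
So $\Delta$ is admissible, $|\Delta|\le1$, and $1<\lambda'\le1+3\sigma$. We have $\Delta p+L\Delta(p'-1)=-BD^2/(4L)$ and $r(\lambda'-\lambda)\le6\sigma$. Thus (11) gives $BD^2/(4L)\le3L\sigma+6\sigma$. Since $L(L+2)\le(L+1)^2$, (15) follows.

*Step 2: Part (a).* We adapt the ordinal potential for Cournot games in [13]. With $d_l=1/L$, load $l$ pays
$$\frac{1-\sum_{k\ne l}y_k}{LB}-y_lH(r),\qquad H(r):=\frac1{LB}+p-\lambda .$$
So it maximizes $y_lH(r)$.

The function $H$ is bounded, continuous on $(0,1]$, and at most $2/B$. By (14), $H(1/(2L))\ge1/(4LB)$. Hence $r^LH(r)$ has a maximizer $r^*\in(0,1]$ with $H(r^*)>0$. Comparing with $r=1/(2L)$ gives $(r^*)^L\ge(2L)^{-L}/(8L)$, so $r^*\ge1/(16L^2)$.

Let every load choose $y_l=r^*/L$. Consider a deviation to $y$, with new volume $r$.

If $y>0$, the AM–GM inequality gives $y(r^*/L)^{L-1}\le(r/L)^L$. When $H(r)>0$, the choice of $r^*$ then gives $yH(r)\le(r^*/L)H(r^*)$. When $H(r)\le0$, this is immediate.

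If $y\le0$, it suffices to show $H(r)\ge0$. This holds at $r=0$, where $\lambda=p$. Let $p^*$ be the day-ahead price at $r^*$. Either $p^*>1$, or the real-time price there exceeds $1$ by (14). Since $H(r^*)>0$, both cases give $p^*\ge1-1/(LB)$. The deviation raises the day-ahead price by at least $r^*/L$. So for $r>0$ we get $H(r)\ge r^*/L-3\sigma>0$. The profile is an equilibrium.

*Step 3: A formula for the loss.* Let $\alpha=1/(L+1)$. Suppose $z_j=w_j(\kappa_j+o(1))$ uniformly in $j$, with $\kappa_j\in[\alpha,1]$. Put $h_j=w_j\kappa_j$ and $\bar\kappa=\sum_jh_j$. For small $\sigma$, we have $z\ge0$, $r=\bar\kappa+o(1)$ and $\max_jz_j/r=O(\sigma)$. Lemma 2(a) and (b) give
$$\mathcal E=\operatorname{Var}(h)/\bar\kappa^2+o(\sigma^2). \tag{16}$$

For $M\in(0,1)$, let $\mathcal T(M)$ be the market with $\lceil M/\sigma\rceil$ identical large generators of total share $M$, and $\lceil\sigma^{-2}\rceil$ identical small generators of total share $1-M$.

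*Step 4: Part (b).* Here $B\ge1/(1+\delta)$, so (15) gives $p=1-\alpha+o(1)$. Thus (16) applies with
$$\kappa_j=1-\frac{1-\alpha}{1+\delta_j}\in[\alpha,\beta],\qquad\beta:=1-\frac{1-\alpha}{1+\delta},\qquad\frac\beta\alpha=1+\frac{L\delta}{1+\delta}.$$
Let $k=\alpha\beta/(\alpha+\beta)$, which lies in $[\alpha/2,\beta/2]$. Since $0\le h_j/\sigma\le\kappa_j$,
$$(h_j/\sigma-k)^2\le\max\{k^2,(\kappa_j-k)^2\}\le\frac\beta\alpha\,k(\kappa_j-k).$$
The last inequality holds because the middle expression is convex in $\kappa_j$, and equals the affine right side at $\alpha$ and at $\beta$. Averaging gives
$$\operatorname{Var}(h)\le\sigma^2\frac\beta\alpha\,k(\bar\kappa-k)\le\sigma^2\frac{\beta}{4\alpha}\bar\kappa^2 .$$
This proves the upper bound.

For tightness, take $\mathcal T(M)$ with $M=\alpha/(\alpha+\beta)$. Give the large generators error $\delta$ and the small ones error $0$. Then $\bar\kappa=2k$ and $\operatorname{Var}(h)=M(1-M)\beta^2\sigma^2+o(\sigma^2)$. So (16) gives $\mathcal E=\sigma^2\beta/(4\alpha)+o(\sigma^2)$.

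With no day-ahead trade, all $\kappa_j$ equal $1$ and the loss is $M(1-M)\sigma^2+o(\sigma^2)$. The ratio of the two losses tends to $(1+\beta/\alpha)^2/4$, as claimed.

*Step 5: Part (c), lower bound.* Take $\mathcal T(M)$ with $M=1/(1+\alpha)$, and any $\epsilon_j\ge0$. Let $M\kappa$ be the sum of $z_j$ over the large generators. By (15), their day-ahead output is at most $(1-\alpha)M+\sqrt{12\sigma}$. So $\kappa\ge\alpha-o(1)$.

The mean of $z_j$ is $(1-o(1))\sigma\kappa$ over the large generators, and at most $\sigma^2$ over the small ones. Also $r\le M\kappa+1-M$. The variance of $z$ is at least the variance between these two groups. By (6), which also covers $r=0$,
$$\mathcal E\ge\frac{\operatorname{Var}(z)}{(r+\sigma)^2}\ge(1-o(1))\,\sigma^2\frac{M(1-M)\kappa^2}{(M\kappa+1-M)^2}.$$
The last fraction increases in $\kappa$ and equals $\alpha/4$ at $\kappa=\alpha$.

*Step 6: Part (c), upper bound.* Choose $\epsilon_j$ so that
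$$b_j=\max\Big\{\frac{w_j-\alpha\sigma}{1-\alpha},\ \sqrt\sigma\,w_j\Big\}.$$
This lies in $(0,w_j]$, so $\epsilon_j\ge0$. Since $B\ge\sqrt\sigma$, (15) gives $p=1-\alpha+o(1)$. Thus (16) applies with $h_j=\min\{w_j,\alpha\sigma\}$.

Let $\mu=\sum_jw_jh_j/(\alpha\sigma)$. Since $0\le h_j\le\alpha\sigma$,
$$\operatorname{Var}(h)\le\alpha^2\sigma^2\mu(1-\mu).$$
Checking the cases $h_j=w_j$ and $h_j=\alpha\sigma$ shows that $h_j/w_j\ge1-(1-\alpha)h_j/(\alpha\sigma)$. Averaging gives $\bar\kappa\ge(1-\mu)+\alpha\mu$, so $\bar\kappa^2\ge4\alpha\mu(1-\mu)$. By (16), $\mathcal E\le\alpha\sigma^2/4+o(\sigma^2)$. ∎
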